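# A Short Proof of Conditional Hardness of Approximation for Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract** Buhrman, Loff and Torenvliet proved that a polynomial-time algorithm approximating $N$-item knapsack within ratio $1+1/N^{\omega(1)}$ would decide the satisfiability of $n$-input circuits of some size $\omega(n)$ in time $2^{o(n)}$, and would falsify the Exponential-Time Hypothesis. We derive both conclusions from one short reduction, which checks the whole truth table of a constraint in a single digit of a subset-sum instance. The proof needs no gate or clause gadgets, no separate padding step and no sparsification lemma, and it is independent of the recently announced refutations of the hypothesis. The same reduction recovers the fact that such an algorithm would imply $\mathsf{FPT}=\mathsf{W}[1]$.

**Keywords** Knapsack problem · Subset-sum · Hardness of approximation · Circuit satisfiability · Sparsification lemma

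## 1 Introduction

For every constant $c$, the FPTAS for knapsack achieves ratio $1+N^{-c}$ on $N$ items in polynomial time. Buhrman, Loff and Torenvliet showed what would follow if $c$ could grow with $N$, however slowly [4, Theorem 1 and Corollary 3]. We give a simpler proof of their result.

**Theorem 1** *Let $f:\mathbb N\to\mathbb N$ tend to infinity. Suppose that a polynomial-time algorithm approximates $N$-item knapsack within ratio $1+N^{-f(N)}$, even if only on instances whose values equal their weights. Then:*

*(a) For some $g(n)=\omega(n)$ depending only on $f$, the satisfiability of fan-in-2 circuits with $n$ inputs and $g(n)$ gates can be decided in time $2^{o(n)}$.*

*(b) For every $\delta>0$, 3SAT on $n$ variables can be decided in time $O(2^{\delta n})$. That is, the Exponential-Time Hypothesis (ETH) of* [8] *is false.*

*If $f$ is also non-decreasing and computable in polynomial time, then a single algorithm decides 3SAT, and the satisfiability of circuits with at most $g(n)$ gates, in time $2^{o(n)}$.*

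The proof in [4] encodes inputs and NAND gates by gadgets, verifies them by induction along the circuit, and pads the instance to $2^{o(n)}$ items. This gives (a). Part (b) then rests on the sparsification lemma of Impagliazzo, Paturi and Zane [9]. Related reductions are due to Cygan et al. [6] and to Jansen, Land and Land [10]. The simplest earlier argument we know replaces the gadgets of [4] by Tseitin's translation [17] and the textbook reduction from 3SAT [5, Section 34.5.5]. It spends one digit on each clause, so it also needs sparsification, which is by far the hardest step of the proof.

Our starting point is that the items spent on padding can do useful work. With $2^{o(n)}$ items we can list the truth table of *any* constraint on $o(n)$ variables, and a single digit is enough to check it. Both circuits and 3CNF formulas split into a small number of such constraints, and for formulas this number does not depend on how many clauses there are. For (a), one equation therefore replaces the gadgets and the padding. For (b), the same equation also removes the need for sparsification.

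The ingredients have precedents. Packing equations into digits is already in Karp's reduction [11]. Pătraşcu and Williams [16] and Abboud, Bringmann, Hermelin and Shabtay [1] turn partial assignments into numbers, after first sparsifying. Assigning clauses to tuples of variable blocks is the split-and-list method of Williams [18], in the form used for hypercliques in [13].

The closest reduction to ours is that of Abboud, Lewi and Williams from Clique [2, Section 4]. It matches numbers against their complements, as we do, and in addition uses selector digits and average-free sets. A longer route to (b) without sparsification can be assembled from their reduction, block splitting as in [3], and the $\mathsf W[1]$-completeness of Clique [7]. Our contribution is the direct argument, which uses none of these results.

In October 2026, two subexponential algorithms for 3SAT were announced (see [15] and the accounts in [12, 14]). If they are correct, conclusions (a) and (b) hold unconditionally, and the interest of Theorem 1 lies in the reduction behind it. We make no use of those algorithms. We do record two consequences of the reduction which, to our knowledge, they do not supply. The hypothesis of Theorem 1 implies $\mathsf{FPT}=\mathsf W[1]$, and polynomial-time approximation within ratio $1+2^{-(\log N)^{1+\delta}}$, for a fixed $\delta>0$, puts 3SAT in time $2^{n^{1-\Omega(1)}}$.

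Section 2 fixes notation. Sections 3.1 and 3.2 contain the entire proof of Theorem 1, and Section 3.3 gives the two further consequences.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2.

### 2.1 Circuits and Constraints

Circuits have fan-in at most 2, arbitrary depth and one output gate. A 3CNF formula has at most three literals per clause and no repeated clauses, so its length is polynomial in its number of variables.

A *constraint of arity* $r\ge1$ consists of a list of at most $r$ Boolean variables, possibly with repetitions, and a set $R\subseteq\{0,\dots,2^r-1\}$, given as a truth table. It is satisfied when the values of the listed variables, read as a binary number, form an element of $R$. A *system* is a conjunction of constraints. Its variables are those that occur in some list, so $m$ constraints of arity $r$ have at most $mr$ variables.

### 2.2 Knapsack and Subset-Sum

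A *subset-sum* instance consists of $N$ items with positive integer weights and a target $W$. A *solution* is a set of items of total weight $W$. We also regard it as a knapsack instance with capacity $W$ and values equal to weights. Its optimum $\mathrm{OPT}$ is the largest subset weight not exceeding $W$, so a solution exists exactly when $\mathrm{OPT}=W$.

An algorithm achieves *ratio* $1+\varepsilon$ if it outputs a number $v$ with $v\le \mathrm{OPT}\le(1+\varepsilon)v$.

## 3 Hardness of Approximation

### 3.1 From Constraints to Subset-Sum

**Theorem 2** *Given a system of $m$ constraints of arity $r$ on $p$ variables, one can construct in time $(m2^r)^{O(1)}$ a subset-sum instance with exactly $N=p+m2^r$ items and target $W<2^{(2r+2)m}$, which has a solution if and only if the system is satisfiable. All weights lie in $[W]$.*

*Proof* Put $K=2^r$. The binary number read by constraint $j$ is a linear form in the variables, with non-negative integer coefficients:

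$$L_j(\bar y)=\sum_{i=1}^p c_{ij}\,y_i\in\{0,\dots,K-1\}.$$

The constraint says that $L_j(\bar y)\in R_j$. For $j\in[m]$ and $0\le a<K$, let

$$d_{j,a}=\begin{cases}3K-a&\text{if } a\in R_j,\\ 2K&\text{otherwise.}\end{cases}$$

We take one item $Y_i$ for each variable and one item $T_{j,a}$ for each row of each truth table. The weights and the target are the following $m$-digit numbers in base $B=4K^2$.

| | $1$ | … | $j$ | … | $m$ |
|---|---|---|---|---|---|
| $Y_i$ | $c_{i1}$ | … | $c_{ij}$ | … | $c_{im}$ |
| $T_{j,a}$ | $0$ | … | $d_{j,a}$ | … | $0$ |
| $W$ | $3K$ | … | $3K$ | … | $3K$ |

Every weight lies in $[W]$, and $W<B^m=2^{(2r+2)m}$. In each column the digits of all the items add up to less than $K+3K^2\le B$, so there are no carries.

Given a set $I$ of items, let $y_i=1$ exactly when $Y_i\in I$. Then $I$ is a solution if and only if, for every $j$,

$$L_j(\bar y)+\sum_{a\,:\,T_{j,a}\in I}d_{j,a}=3K. \tag{1}$$

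The sum in (1) must have exactly one term: with none, the left side is below $K$, and with two or more, it is at least $4K$. That term cannot be $2K$, because $L_j(\bar y)<K$. Hence (1) holds precisely when $I$ contains a single item $T_{j,a}$ of table $j$, and $L_j(\bar y)=a\in R_j$. Solutions therefore correspond bijectively to satisfying assignments. □

When the constraints are few, a good approximation solves this instance exactly.

**Corollary 1** *Suppose that the hypothesis of Theorem 1 holds with $f$ non-decreasing. Then the satisfiability of systems of $m$ constraints of arity $r$ with $4m\le f(2^r)$ can be decided in time $(m2^r)^{O(1)}$.*

*Proof* The instance of Theorem 2 has $N\ge 2^r$ items, so $W<(2^r)^{4m}\le N^{f(N)}$. The approximation algorithm returns $v$ with $0\le\mathrm{OPT}-v\le WN^{-f(N)}<1$. Thus $\mathrm{OPT}=\lceil v\rceil$, and we accept if this equals $W$. □

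### 3.2 Circuits and 3CNF Formulas

*Proof of Theorem 1* Replacing $f(N)$ by $\min_{N'\ge N}f(N')$ only weakens the hypothesis, so assume that $f$ is non-decreasing. Let $k$ be any positive integer with

$$k\le\sqrt n\qquad\text{and}\qquad 4k^3\le f(n), \tag{2}$$

and put $\ell=\lceil n/k\rceil$. Then $k\le\ell$ and $n\le\ell^2\le2^{3\ell}$. So Corollary 1 decides any system of **at most $k^3$ constraints of arity $3\ell$** in time $2^{O(\ell)}$. Both of our problems have this form.

*A circuit with at most $k^2n$ gates.* Take a variable for each input and each gate. Split the gates into at most $k^3$ groups of at most $\ell$ gates. The constraint for a group says that each of its gates has the value determined by that gate's inputs, and that the output gate, if it is in the group, has value 1. It involves at most $3\ell$ variables. The system describes exactly the accepting computations of the circuit.

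*A 3CNF formula.* Split the $n$ variables into at most $k$ blocks of at most $\ell$ variables. For each triple of blocks, not necessarily distinct, take the constraint that all clauses whose variables lie in these blocks are true. It involves at most $3\ell$ variables. Every clause is covered by some triple, so the system is equivalent to the formula.

The truth tables can be written down in time $2^{3\ell}n^{O(1)}$. Given $k$, we therefore decide both problems in time $2^{O(n/k)}$, with a constant independent of $k$.

It remains to choose $k$; the finitely many $n$ for which our choice violates (2) are handled by exhaustive search. Let $k(n)$ be the largest integer satisfying (2), so that $k(n)\to\infty$. For (a), put $g(n)=k(n)^2n$ and use $k=k(n)$, which can be read off from the number of gates. For (b), use a sufficiently large constant $k$. For the last assertion, compute $k(n)$ from $f(n)$. □

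**Observation 1** *Theorem 2 also contains the linear-size $\mathsf{AC}_0$ reduction of* [4, Theorem 5]. *Given a circuit with $n$ inputs and $S$ NAND gates, the last being the output, take $r=3$. Use one constraint per gate, listing the gate and its two inputs, and one always-true constraint per circuit input. This yields $9(n+S)$ items of $8(n+S)$ bits. Each bit is either fixed by its position or records whether a given wire is a given input of a given gate, so the reduction is in uniform $\mathsf{AC}_0$.*

### 3.3 Other Hardness Assumptions

A better ratio allows more constraints in Corollary 1, and hence a faster algorithm.

**Corollary 2** *Let $\delta>0$ be rational. If $N$-item knapsack can be approximated within ratio $1+2^{-(\log N)^{1+\delta}}$ in polynomial time, then 3SAT can be decided in time $2^{O(n^{3/(3+\delta)})}$.*

*Proof* The hypothesis of Corollary 1 holds with $f(N)=\lfloor(\log N)^\delta\rfloor$. For large $n$, use the system of Section 3.2 with $k=\lfloor\frac12 n^{\delta/(3+\delta)}\rfloor$ and $\ell=\lceil n/k\rceil$. Since $4k^{3+\delta}\le n^\delta$, we have $4k^3\le\ell^\delta$, and so $4k^3\le f(2^{3\ell})$. Corollary 1 gives total time $2^{O(\ell)}n^{O(1)}$. □

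This conclusion contradicts Weak ETH, which excludes time $O(2^{n^{1-\gamma}})$ for 3SAT for every $\gamma>0$ (see [14]). The next statement can also be deduced from [2, Lemmas 4.1 and 4.2].

**Corollary 3** *If the hypothesis of Theorem 1 holds with $f$ non-decreasing and computable in polynomial time, then $\mathsf{FPT}=\mathsf W[1]$. For arbitrary $f$ tending to infinity, the same holds in the non-uniform sense, where the algorithm may depend on the parameter.*

*Proof* Clique, parameterized by the clique size $t$, is $\mathsf W[1]$-complete [7]. Take a simple graph on $n\ge t\ge2$ vertices, and $t$ blocks of $\lceil\log n\rceil$ variables each. For every pair of blocks, impose the constraint that they name adjacent vertices. These $\binom t2$ constraints have arity $2\lceil\log n\rceil$, and they are simultaneously satisfiable exactly when there is a $t$-clique.

As before, assume that $f$ is non-decreasing, and let $n_0(t)$ be the least $n$ with $f(n)\ge2t^2$. For $n\ge n_0(t)$, Corollary 1 decides the system in time $n^{O(1)}$, with an exponent independent of $t$. For $n<n_0(t)$, exhaustive search takes time depending only on $t$. The threshold $n_0(t)$ is computed if $f$ is computable, and is otherwise built into the algorithm for $t$. □

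## 4 Open Problems

We leave two questions. First, sparsification produces subset-sum instances with only $O(n)$ items, and so shows that even an algorithm running in time $2^{o(N)}W^{o(1)}$ would falsify ETH [4, 10]. Theorem 1 does not need this, and our instances for dense formulas have too many items to give it. Does that implication have an equally short proof?

Second, does Corollary 3 have a converse? That is, would $\mathsf{FPT}=\mathsf W[1]$ give a polynomial-time approximation of knapsack within ratio $1+1/N^{\omega(1)}$?
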